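# A Characterization of Exact Bound Propagation in Probabilistic Neuro-Symbolic Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neuro-symbolic (NeSy) systems can be verified by compiling their logical knowledge into an arithmetic circuit and running interval bound propagation (IBP) through it. The resulting bounds depend on the circuit as well as on the formula. We ask which formulas can be compiled so that IBP loses nothing on any input box. We show that an exact circuit exists on every cube $[\delta,1-\delta]^n$, $\delta>0$, if and only if the formula is a read-once composition of unate functions and XOR. For these formulas, addition, subtraction and multiplication suffice. For all others, exactness is impossible even with ReLU, min, max, division and exponentials. The construction rests on a new Positivstellensatz: a polynomial with positive partial derivatives on the unit cube is a constant plus a finite positive combination of AND/OR formulas evaluated in product fuzzy logic. We also show that the margin $\delta$ cannot be removed, and that every formula has circuits whose IBP error is an arbitrarily small fraction of the input width.

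## 1. Introduction

Probabilistic NeSy systems, such as DeepProbLog (Manhaeve et al., 2018), use a neural network (NN) to predict the probabilities of logical atoms and then compute the probability of a formula. Manginas et al. (2025) verify their robustness by applying IBP to the network and the compiled formula together. They compare this with a baseline that replaces IBP on the formula by an exact solver. The solver gives tighter bounds, at a much higher cost.

A formula has many circuits, which agree on numbers but differ on intervals. Since compilation happens only once, it is natural to ask whether a better compiler could close the gap to the solver on all inputs. The classical sufficient condition is that each variable is used only once (Moore, 1966). It is also known that some polynomials have no exact expression (Kosheleva et al., 2017). To our knowledge, the boundary has not been determined for weighted model counts.

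We make three contributions: (a) we prove that every polynomial whose partial derivatives do not vanish on a box has a circuit on which IBP is exact throughout that box; (b) we use this, with a matching impossibility result, to characterize the formulas that can be compiled exactly for probabilities bounded away from 0 and 1, and we show that this margin is needed; (c) we prove that every formula can be compiled with arbitrarily small loss, without changing the polynomial being computed. These results concern the existence of circuits, and we do not bound their size.

## 2. Background

### 2.1 Probabilistic NeSy Systems

Let $\phi$ be a Boolean function of $v_1,\dots,v_n$, and let $p_i$ be the probability that the NN assigns to $v_i$. The system outputs the weighted model count

$$W_\phi(p)=\sum_{\omega\models\phi}\ \prod_{\omega_i=1}p_i\prod_{\omega_i=0}(1-p_i).$$

This is the unique multilinear polynomial that agrees with $\phi$ on $\{0,1\}^n$. Verifying the NN yields a *box* $B=[l,u]=\prod_i[l_i,u_i]$ of probabilities. It remains to bound the range $W_\phi(B)$.

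### 2.2 Knowledge Compilation

An *arithmetic circuit* is an acyclic graph of binary gates $+,-,\times$, whose leaves are variables and real constants. The *standard translation* compiles $\phi$ into a deterministic decomposable negation normal form (Darwiche and Marquis, 2002). It then reads AND as $\times$, OR as $+$, and literals as $p_i$ or $1-p_i$.

Verifiers support further operations. An *extended circuit* may also use $\min$, $\max$, and any piecewise analytic unary gate. By this we mean a continuous function on an open interval that, on each side of every point, locally agrees with a function analytic near that point. Examples are ReLU, squaring, reciprocals, exponentials, logarithms and sigmoids.

### 2.3 Interval Bound Propagation

IBP (Gowal et al., 2018) assigns $[l_i,u_i]$ to the leaf $p_i$. It assigns to each gate the range of its operation when the operands vary independently over their intervals. These intervals must lie in the domain of the operation. We write $C[B]$ for the interval at the output of a circuit $C$. The method is sound: the interval of each gate contains all values that the gate takes on $B$.

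## 3. Compilation for Exact Bound Propagation

### 3.1 Problem Statement

**Definition 1 (Exact circuit).** Let $K$ be a box with nonempty interior, and let $C$ compute $f$ on $K$. The circuit is *exact on $K$* if $C[B]=f(B)$ for every box $B\subseteq K$. It is *lower-exact on $K$* if the lower endpoints agree for every such $B$.

Lower bounds are what is needed to certify that a constraint holds with probability above a threshold. We mainly consider $K=[\delta,1-\delta]^n$. If a NN has sigmoid outputs and a bounded input domain, all boxes that IBP produces for it lie in one such cube. With an exact circuit, end-to-end IBP then matches the solver baseline on every instance.

The standard translation achieves this only in trivial cases.

**Proposition 2 (Standard translation).** If the standard translation of a satisfiable $\phi$ is exact on some $K\subseteq[0,1]^n$, then $\phi$ is a conjunction of literals.

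*Proof.* The circuit has the form $G(p,1-p)$, where $G$ has nonnegative integer coefficients. Its upper bound on $[l,u]$ is $G(u,1-l)$. Take a box in the interior of $K$ with all $l_i<u_i$. If $G$ involves both literals of some variable, then $G(p,1-p)<G(u,1-l)$ throughout this box, contradicting exactness. Hence some assignment makes all literals in $G$ true. Evaluating there shows that the coefficients sum to at most 1, so $G$ is a single monomial. ∎

### 3.2 Exact Compilation of Monotone Polynomials

Let $F$ be a formula built from variables with $\wedge$ and $\vee$, with repetitions allowed. Its *product fuzzy value* $\widetilde F$ is the polynomial obtained by reading $a\wedge b$ as $ab$ and $a\vee b$ as $1-(1-a)(1-b)$. Let $\mathcal M$ be the set of finite sums

$$g=c+\sum_F\lambda_F\widetilde F,\qquad c\in\mathbb R,\quad\lambda_F\ge0.\tag{1}$$

By induction, IBP on this expression returns $[g(l),g(u)]$ for every box in $[0,1]^n$, so the expression is exact. Fuzzy values treat repeated variables as independent, and so usually differ from probabilities. The next theorem shows that these errors can be made to cancel identically.

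**Theorem 3 (Monotone Positivstellensatz).** Every polynomial whose partial derivatives are all positive on $[0,1]^n$ belongs to $\mathcal M$. Consequently, if no partial derivative of a polynomial vanishes anywhere on $K$, it has an arithmetic circuit that is exact on $K$.

*Proof.* The second statement follows from the first by an affine change of each coordinate, which IBP handles exactly. For the first, we build a norm in which small errors can be absorbed into $\mathcal M$ at the cost of a small linear function. We show that this norm is controlled by the values on any complex neighbourhood of the cube, and then approximate on such a neighbourhood. Appendix A gives the full proof. ∎

### 3.3 Characterization of Exact Compilation

A Boolean function is *unate* if it becomes monotone after some of its variables are negated.

**Definition 4 (Unate–parity tree).** A Boolean function is a *unate–parity tree* if it is computed by a tree in which every variable labels at most one leaf, and every gate is either XOR or an arbitrary unate function of any arity.

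**Definition 5 (Conflict).** A polynomial $f$ has a *conflict* at $p^*\in(0,1)^n$ if there are indices $k,i,j$ such that, at $p^*$,

$$\partial_kf=0\qquad\text{and}\qquad \partial_if\cdot\partial_i\partial_kf\;>\;0\;>\;\partial_jf\cdot\partial_j\partial_kf.\tag{2}$$

At a conflict, the influence of $p_k$ changes sign. The quantity $\partial_kf$ that governs this change moves with $f$ in one coordinate and against $f$ in another.

**Theorem 6 (Characterization).** For every Boolean function $\phi$, the following are equivalent.

1. $\phi$ is a unate–parity tree.
2. For every $\delta\in(0,\frac12)$, some arithmetic circuit for $W_\phi$ is exact on $[\delta,1-\delta]^n$.
3. Every point of $(0,1)^n$ is interior to a box on which some extended circuit for $W_\phi$ is lower-exact.
4. $W_\phi$ has no conflict.

*Proof.* (1 ⇒ 2) Constants are trivial. Otherwise, simplify the tree so that every subtree is nonconstant and every gate depends on all its arguments.

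Consider a unate gate $\psi$. The value $|\partial_iW_\psi|$ is the probability that its $i$-th argument is pivotal, which is positive on the open cube. Theorem 3 therefore gives an exact circuit for $W_\psi$ with any positive margin. For XOR, the expression $\frac12-2(p_1-\frac12)(p_2-\frac12)$ uses each variable once and is exact.

If $\alpha_1,\dots,\alpha_m$ have disjoint variable sets, then

$$W_{\psi(\alpha_1,\dots,\alpha_m)}=W_\psi(W_{\alpha_1},\dots,W_{\alpha_m}).$$

The inner functions map every box onto the product of their ranges. They also map $[\delta,1-\delta]^n$ into $[\delta',1-\delta']^m$ for some $\delta'>0$. Exact circuits therefore compose along the tree.

(2 ⇒ 3) is immediate.

(3 ⇒ 4) is Lemma 9 in Appendix B. Exactness forbids cancellation in the chain rule, and near a conflict this prevents $\partial_kf$ from approaching zero.

(4 ⇒ 1) is Lemma 10 in Appendix C, which recovers the tree from the irreducible factors of the partial derivatives. ∎

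For a unate–parity tree, exact bounds can of course be obtained by a special-purpose procedure that evaluates each gate at suitable corners. Theorem 6 shows that unmodified IBP can obtain them from a single circuit that also performs inference. It also shows that no other formula allows this.

The margin in the theorem is necessary, even for monotone formulas.

**Proposition 7 (Closed cube).** Let $\phi=(v_1\wedge v_2)\vee(v_2\wedge v_3)\vee(v_3\wedge v_4)$. No arithmetic circuit for $W_\phi$ is exact on $[0,1]^4$.

The proof is in Appendix D.

### 3.4 Near-Exact Compilation

Although a conflict forces every circuit to lose precision, the loss can be made arbitrarily small.

**Theorem 8 (Near-exact compilation).** For every polynomial $f$ and every $\varepsilon>0$, there is an arithmetic circuit $C$ computing $f$ identically with the following property. For every box $B=[l,u]\subseteq[0,1]^n$, each endpoint of $C[B]$ is within $\varepsilon\|u-l\|_\infty$ of the corresponding endpoint of $f(B)$.

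*Proof.* Appendix E constructs a polynomial $G(x,y)$ with $G(p,p)=f(p)$ and $\partial_{x_i}G>0>\partial_{y_i}G$ on $[0,1]^{2n}$. Its values $G(l,u)$ and $G(u,l)$ approximate $\min_Bf$ and $\max_Bf$ to the stated accuracy. Take an exact circuit for $G$ from Theorem 3 and feed $p$ into both groups of inputs. The result computes $f$, and IBP returns $[G(l,u),G(u,l)]$. ∎

## 4. Worked Examples

### 4.1 Majority Voting

The constraint "at least two of three" is not read-once. Its count is $W=p_1p_2+p_1p_3+p_2p_3-2p_1p_2p_3$. With $\xi_i=(8p_i-1)/6$,

$$W(p)=\frac{11}{256}+\frac3{128}\sum_i\xi_i+\frac9{64}\sum_i\Big[\big(\xi_i\wedge(\xi_j\vee\xi_k)\big)+\big(\xi_i\vee(\xi_j\wedge\xi_k)\big)\Big],$$

where $\{i,j,k\}=\{1,2,3\}$ and the connectives are fuzzy. To check this, note that the bracket equals $\xi_i+W(\xi)$. The expression has the form (1) in $\xi$, so it is exact on $[\frac18,\frac78]^3$. Theorem 3 supplies such an identity for every smaller positive margin.

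### 4.2 Autonomous Driving

The running example of Manginas et al. (2025) requires braking when there is a red light or a car ahead, and exactly one of accelerating and braking. Let $a,b,r,c$ be the probabilities of accelerating, braking, a red light and a car. Then

$$f=b(1-a)+(1-b)\,a\,(1-r)(1-c).$$

At $(a,b,r,c)=(\frac45,\frac12,\frac12,\frac12)$ we have

$$\partial_bf=0,\qquad\partial_af\cdot\partial_a\partial_bf=\tfrac{15}{32},\qquad\partial_rf\cdot\partial_r\partial_bf=-\tfrac2{25}.$$

This is a conflict. When the four inputs are given as independent intervals, no extended circuit therefore matches the solver's lower bounds on all boxes near this point.

The same holds for "if $v_1$ then $v_2$ else $v_3$" at $(\frac12,\frac12,\frac12)$, and for "exactly one of three" at $(\frac13,\frac14,\frac25)$. In both cases take $k=1$.

## 5. Related Work

Manginas et al. (2025) prove that a decision version of exact bound propagation is $\mathrm{NP}^{\mathrm{PP}}$-complete, and measure the loss of IBP experimentally. Liell-Cock and Staton (2026) use interval propagation on decision diagrams for imprecise probabilistic programs. Both work with circuits produced by a conventional compiler.

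In interval analysis, Nguyen et al. (1997) show that operations of one and two arguments do not suffice to compute all ranges exactly. Kosheleva et al. (2017) identify a simplest polynomial for which no reformulation is exact. These are the closest precedents for our impossibility result. For NNs, Mirman et al. (2021) show that IBP cannot be complete for certain classification tasks. Mao et al. (2024) characterize the linear networks on which IBP is exact by a sign condition, and Appendix B uses the nonlinear analogue of that condition. Theorem 6 differs from these results in giving a necessary and sufficient condition on the function, taken over all circuits that compute it.

Baader et al. (2020) and Wang et al. (2022) construct NNs that approximate a function and whose IBP bounds approximate its ranges, up to a fixed additive error. For polynomials, Theorem 8 preserves the function identically, uses only $+,-,\times$, and gives an error proportional to the box width. Its proof starts from the tight decomposition function of Yang and Ozay (2019).

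Fuzzy values of monotone formulas appear as dissociations in Gatterbauer and Suciu (2014), where they give bounds on probabilities. Uniform approximation of monotone functions by monotone building blocks is well studied (see Minguzzi, 2025), whereas Theorem 3 gives a finite identity. It is an analogue for monotonicity of the positivity theorems of Krivine (1964) and Handelman (1988), from whose tradition we take the use of an order unit.

## 6. Conclusion

We determined which formulas admit circuits that make IBP exact on every cube with a positive margin, and showed that all formulas admit nearly exact circuits. Two questions remain open. The first is the size of these circuits, on which our proof of Theorem 3 gives no explicit bound. The second is the classification on the closed cube, which by Proposition 7 is different.

## Appendix A. Proof of the Monotone Positivstellensatz

Let $K=[0,1]^n$. The set $\mathcal M$ is a convex cone containing all constants. For $g,h\in\mathcal M$,

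$$g,h\ge0\text{ on }K\ \Longrightarrow\ gh\in\mathcal M,\qquad g,h\le0\text{ on }K\ \Longrightarrow\ -gh\in\mathcal M.\tag{3}$$

For the first rule, the constant in (1) is $g(0)\ge0$, and we expand using $\widetilde F\widetilde G=\widetilde{F\wedge G}$. For the second, write $-g=-g(1,\dots,1)+\sum\lambda_F(1-\widetilde F)$ and expand using $(1-\widetilde F)(1-\widetilde G)=1-\widetilde{F\vee G}$.

Let $\mathcal M^+$ be the set of members of $\mathcal M$ that are nonnegative on $K$.

**Step 1: a norm.** Put $\mu=\frac1n\sum p_i$ and $E=(1+\mu)/4$. For a real polynomial $v$, define

$$\|v\|=\inf\{\lambda\ge0:\ \lambda E+v\in\mathcal M^+\text{ and }\lambda E-v\in\mathcal M^+\}.$$

This is homogeneous and subadditive, with $\|1\|\le4$ and $\|p_i\|\le4n$. By (3), $E-E^2=(4-(1-\mu)^2)/16\in\mathcal M^+$. The identity

$$\lambda\lambda'E\pm vw=\lambda\lambda'(E-E^2)+\tfrac12\big[(\lambda E+v)(\lambda'E\pm w)+(\lambda E-v)(\lambda'E\mp w)\big]$$

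gives $\|vw\|\le\|v\|\|w\|$. Hence $\|v\|$ is always finite. It is a norm because $\sup_K|v|\le\|v\|$.

The completion $\mathcal A$ is a commutative Banach algebra with a unit. Let $\overline{\mathcal M}$ be the closure of $\mathcal M$ in $\mathcal A$.

**Step 2: the spectrum.** If $a$ and $b-a$ lie in $\mathcal M^+$, then $\|a\|\le\|b\|$ by definition. Let $g\in\mathcal M^+$ have maximum 1 on $K$. By (3), for $k\ge2$,

$$g+g^{k-1}-g^k=1-(1-g)(1-g^{k-1})\in\mathcal M^+.$$

Summing gives $kg-g^k\in\mathcal M^+$, so $\|g^k\|\le k\|g\|$. By scaling and the spectral radius formula, every $g\in\mathcal M^+$ has spectral radius at most $\max_Kg$ in the complexification of $\mathcal A$.

Let $\zeta$ be in the spectrum of $p_i$. Taking $g=p_i$ gives $|\zeta|\le1$. Taking $g=1-(1-p_i^a)^b$ gives $|1-\zeta^a|^b\le2$ for all integers $a,b\ge1$. Hence $|1-\zeta^a|\le1$, and so $\operatorname{Re}\zeta^a\ge0$ for all $a$. Every complex number outside $[0,\infty)$ has a power with negative real part. Therefore $\zeta\in[0,1]$.

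Let $Q\subset\mathbb C$ be a closed rectangle, symmetric about the real axis, with $[0,1]$ in its interior. Apply Cauchy's formula in Banach algebras (Rudin, 1991, Chapter 10) to each variable:

$$v=\frac1{(2\pi\mathrm i)^n}\oint_{\partial Q}\!\cdots\!\oint_{\partial Q}v(\zeta)\prod_i(\zeta_i-p_i)^{-1}\,d\zeta.$$

It follows that

$$\|v\|\le C_Q\sup_{Q^n}|v|\qquad\text{for every polynomial }v.\tag{4}$$

Now let $H$ be holomorphic near $K$ and real at real points. By Runge's theorem for products of rectangles, $H$ is a uniform limit of real polynomials on some $Q^n$. By (4), it defines an element $[H]\in\mathcal A$, independent of the choices made. The map $H\mapsto[H]$ respects sums and products.

Call $H$ *good* if $[H]\in\overline{\mathcal M}$. Good functions form a convex cone. By (4), they are closed under uniform limits on a fixed complex neighbourhood of $K$. They also obey (3). Indeed, convergence in $\mathcal A$ implies uniform convergence on $K$, so approximants from $\mathcal M$ acquire the required sign after adding constants that tend to zero.

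**Step 3: sigmoids are good.** Fix $\lambda>0$ and $t\in\mathbb R$. Since $-(1-p_i)^k\in\mathcal M$, expanding in powers of $1-p_i$ shows that $-e^{-\lambda(p_i-t)}$ is good.

Put $c=e^{\lambda t}$ and $g=c-e^{-\lambda(p_i-t)}$. Then $g$ is good and $0\le g<c$ on $K$. The series

$$\frac1{1+e^{-\lambda(p_i-t)}}=\sum_{k\ge0}\frac{g^k}{(1+c)^{k+1}}$$

converges uniformly on a complex neighbourhood of $K$. So the sigmoid $\sigma_\lambda(p_i-t)$ on the left is good.

**Step 4: smoothed monotone functions are good.** Let $\gamma_\eta$ be the centred Gaussian density on $\mathbb R^n$ with covariance $\eta^2I$, extended to $\mathbb C^n$. Put

$$T_\eta S(\zeta)=\int_{\mathbb R^n}S(t)\,\gamma_\eta(\zeta-t)\,dt.$$

For real $a,b$ we have $|\gamma_\eta(a+\mathrm ib)|=e^{|b|^2/(2\eta^2)}\gamma_\eta(a)$. So $T_\eta S$ is entire when $S$ is bounded. Moreover, bounded almost-everywhere convergence of $S$ gives locally uniform convergence of $T_\eta S$.

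We claim that $T_\eta S$ is good for every bounded, continuous, coordinatewise nondecreasing $S$ on $\mathbb R^n$. For a finite set $A\subset\mathbb R^n$, define

$$S_\lambda(\zeta)=1-\prod_{a\in A}\Big(1-\prod_i\sigma_\lambda(\zeta_i-a_i)\Big).$$

All real translates of $S_\lambda$ are good, by Step 3 and (3). The function is bounded and uniformly continuous on the tube $|\operatorname{Im}\zeta_i|\le\pi/(4\lambda)$. On that tube,

$$T_\eta S_\lambda(\zeta)=\int S_\lambda(\zeta-t)\gamma_\eta(t)\,dt,$$

since both sides are holomorphic and agree at real points. The right side is a uniform limit of convex combinations of translates, so it is good.

Letting $\lambda\to\infty$ shows that $T_\eta\mathbf 1_U$ is good for every finite union $U$ of orthants $\{t:t_i>a_i\text{ for all }i\}$. Every open upward-closed set is an increasing union of a sequence of such sets, so the same holds for it. Finally, $S$ is a uniform limit of constants plus nonnegative combinations of indicators of its open superlevel sets. This proves the claim.

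**Step 5: from approximation to identity.** Let $f$ have positive partial derivatives on $K$. Choose $\theta,\rho>0$ such that $f_0=f-\theta E$ has positive partial derivatives on $K'=[-\rho,1+\rho]^n$.

On polynomials, $T_\eta=\exp(\eta^2\Delta/2)$, where $\Delta$ is the Laplacian and the series is finite. So $P_\eta=\exp(-\eta^2\Delta/2)f_0$ satisfies $T_\eta P_\eta=f_0$, and $P_\eta\to f_0$ coefficientwise as $\eta\to0$. For small $\eta$, the polynomial $P_\eta$ is therefore nondecreasing on $K'$.

Let $\widehat P_\eta$ be $P_\eta$ composed with coordinatewise clamping to $K'$. By Step 4, $T_\eta\widehat P_\eta$ is good. Suppose $\zeta=a+\mathrm ib$ is within distance $\rho/4$ of $K$. Since $\widehat P_\eta=P_\eta$ on $K'$,

$$|T_\eta\widehat P_\eta(\zeta)-f_0(\zeta)|\le C\,e^{\rho^2/(32\eta^2)}\int_{|t-a|\ge3\rho/4}(1+|t|)^{\deg f}\,\gamma_\eta(a-t)\,dt,$$

with $C$ independent of $\eta$ and $\zeta$. The integral is at most $e^{-9\rho^2/(32\eta^2)}$ times a polynomial in $1/\eta$. So the bound tends to zero uniformly, and $f_0\in\overline{\mathcal M}$.

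Choose $g\in\mathcal M$ with $\|f_0-g\|<\theta$. By the definition of the norm, $\theta E+f_0-g\in\mathcal M$. Hence $f=g+(\theta E+f_0-g)\in\mathcal M$. ∎

## Appendix B. Conflicts Prevent Exactness

**Lemma 9.** If $f$ has a conflict at $p^*$, then no extended circuit for $f$ is lower-exact on a box containing $p^*$ in its interior.

*Proof.* Suppose such a circuit exists. Let $k,i,j$ be as in (2), and put $q=\partial_kf$. Since $\partial_iq(p^*)\ne0$, the functions $s=q(p)$ and $w=(p_l)_{l\ne i}$ are analytic coordinates near $p^*$. We work in a neighbourhood, inside the box, on which

$$(\partial_if\,\partial_jf)\,(\partial_iq\,\partial_jq)<0.\tag{5}$$

**Step 1: making all gates analytic.** A *collar* is a set $\Omega=\{0<s<\eta,\ w\in O\}$ with closure in this neighbourhood, where $O$ is an open ball. Its *base* is $\{s=0,\ w\in O\}$. To *shrink* it is to decrease $\eta$ and replace $O$ by any open sub-ball. We shrink finitely often, using the following fact.

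> A function analytic near $\overline\Omega$ is either identically zero on $\Omega$ or, after shrinking, equal to $s^mU$, with $m\ge0$ and $U$ nowhere zero on $\overline\Omega$.

To see this, take the first Taylor coefficient in $s$ that is not identically zero on the base, and shrink around a point where it is nonzero.

Going through the gates in order, we arrange that each agrees on $\Omega$ with a function analytic near $\overline\Omega$.

- Arithmetic gates need no shrinking, and neither do unary gates whose operand is constant on $\Omega$.
- For $\min$ and $\max$, make the difference of the operands identically zero or of one strict sign on $\Omega$.
- For a unary gate $\sigma(g)$ with $g$ nonconstant on the base, shrink around a base point where $\sigma$ is analytic at the value of $g$. Such a point exists because the non-analytic points of $\sigma$ are isolated.
- In the remaining unary case, $g=c+s^mU$ with $m\ge1$. On a thin collar, $g$ stays close to $c$ and on one side of it, where $\sigma$ agrees with a function analytic near $c$.

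Below, $\sigma'$ refers to the analytic piece so selected. For a nonconstant gate $g$ other than $\min$ or $\max$, with operands $g_a$, the chain rule reads

$$\nabla g=\sum_ac_a\nabla g_a.$$

The *weight* $c_a$ is $\pm1$, the other factor of a product, or $\sigma'(g_a)$. Shrink so that each weight is zero or of the form $s^mU$. There is then a $\kappa\in(0,1]$ such that every weight either vanishes on the whole base or has absolute value at least $\kappa$ on $\Omega$.

Call a gate *flat* if it is constant on the base but not on $\Omega$. After shrinking, a flat gate is $g=c+s^mU$ with $m\ge1$, so

$$\nabla g=s^{m-1}(mU\nabla q+s\nabla U).$$

By (5), on a thin enough collar every flat gate satisfies

$$(\partial_if\,\partial_jf)\,(\partial_ig\,\partial_jg)<0.\tag{6}$$

The collar is now fixed.

**Step 2: exactness forbids cancellation.** Fix $p\in\Omega$ and run IBP on $p+[-h,h]^n$. All operations are locally Lipschitz and directionally differentiable. By induction, as $h\downarrow0$, the interval of each gate $g$ is

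$$\big[\,g(p)-D_g^-h+o(h),\ \ g(p)+D_g^+h+o(h)\,\big].$$

Soundness gives $D_g^\pm\ge\|\nabla g(p)\|_1$. Call $g$ *tight* if equality holds for at least one sign. The output is tight by lower-exactness.

For a nonconstant gate other than $\min$ or $\max$, we have at $p$

$$D_g^\pm=\sum_{a:\,c_a\ne0}|c_a|\,D_{g_a}^{\pm\operatorname{sgn}c_a}\ \ge\ \sum_a|c_a|\,\|\nabla g_a\|_1\ \ge\ \|\nabla g\|_1.$$

If $g$ is tight, then every operand with nonzero weight is tight, and

$$|\partial_lg|=\sum_a|c_a\,\partial_lg_a|\qquad\text{for every }l.\tag{7}$$

A tight $\min$ or $\max$ gate inherits its tight coefficient from an operand that equals it at $p$, and hence on all of $\Omega$. Give that operand weight 1 and the other weight 0. The same two conclusions then hold.

Call the output *active*. Recursively, call a nonconstant operand of an active gate active if its weight at $p$ is nonzero. All active gates are tight. By (7), if an active operand has $\partial_ig_a\,\partial_jg_a\ne0$, this product has the same sign as $\partial_ig\,\partial_jg$. Following a path up to the output and comparing with (6), we conclude that **no active gate is flat**.

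**Step 3: the contradiction.** Let $g$ be active, and let $g_a$ be a nonconstant operand with $c_a(p)\ne0$. We claim that $|c_a(p)|\ge\kappa$. Otherwise $c_a$ vanishes on the base, which leaves two cases.

- Suppose $g=g_ag_b$. Then $g_b=c_a$ is flat. Its own weight $g_a$ is not identically zero, so it is nonzero at $p$. Thus $g_b$ is active, which is impossible.
- Suppose $g=\sigma(g_a)$. The zeros of $\sigma'$ are isolated and the base is connected, so $g_a$ is constant on the base. Thus $g_a$ is flat and active, which is impossible.

Now $\partial_kf(p)=s>0$. Starting at the output, repeatedly pass to an operand with $c_a\partial_kg_a\ne0$. By (7), each step satisfies $|\partial_kg|\ge\kappa|\partial_kg_a|$. The walk ends at the leaf $p_k$, so $s\ge\kappa^d$, where $d$ is the depth of the circuit. Since $\kappa$ does not depend on $p$, this fails for $p$ close to the base. ∎

## Appendix C. Structure of Conflict-Free Formulas

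**Lemma 10.** If $f=W_\phi$ has no conflict, then $\phi$ is a unate–parity tree.

Negating variables preserves the absence of conflicts. So does fixing variables to Boolean values. Indeed, given a conflict of the restriction, move the fixed coordinates slightly into $(0,1)$ and adjust $p_i$ to restore $\partial_kf=0$. This is possible because $\partial_i\partial_kf\ne0$, and the strict inequalities in (2) persist.

A set $Y$ of variables is a *module* if $\phi$ depends on these variables only through one Boolean function of them. We also use that the irreducible factors of a nonzero multilinear polynomial are multilinear and have disjoint variable sets.

**Claim.** Suppose $f$ has no conflict, and an irreducible factor $q$ of a nonzero partial derivative of $f$ takes both signs on the cube. Then the set $Y$ of variables of $q$ is a module.

*Proof of the claim.* Write $\partial_xf=q(y)r(z)$, where $y$ lists the variables in $Y$ and $z$ lists those other than $x$ and $y$. Choose a Boolean $z_0$ with $r(z_0)\ne0$, and scale so that $r(z_0)=1$. Then

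$$q=\alpha-\beta,\qquad\alpha=f(1,\cdot,z_0),\qquad\beta=f(0,\cdot,z_0).$$

**Step 1: a second sign change.** At Boolean points, $q$ takes values in $\{0,\pm1\}$. Choose two Boolean points with values $1$ and $-1$ at minimum Hamming distance. Then $q$ vanishes at all other vertices of the face they span. Restricting to this face and negating variables, we may assume

$$q=\prod_{i=1}^my_i-\prod_{i=1}^m(1-y_i),\qquad\alpha(\mathbf 1)=\beta(\mathbf 0)=1,\qquad\alpha(\mathbf 0)=\beta(\mathbf 1)=0.$$

The zero set $\Sigma$ of $q$ in $(0,1)^m$ is given by $\sum_i\log\frac{y_i}{1-y_i}=0$. It is connected, and deleting any one coordinate maps it onto $(0,1)^{m-1}$. On $\Sigma$, every $\partial_iq$ is positive.

We show that $\partial_i\beta<0<\partial_i\alpha$ at some point of $\Sigma$, for some $i$. Suppose not. Then for each point of $\Sigma$ and each $i$, either

$$0\le\partial_i\beta<\partial_i\alpha\qquad\text{or}\qquad\partial_i\beta<\partial_i\alpha\le0.$$

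The sign of $\partial_i(\alpha+\beta)$ distinguishes the two cases. It is constant on $\Sigma$ by connectedness. It is also the same for all $i$, since otherwise there is a conflict at $x=\frac12$.

Suppose the first case holds throughout. Since $\partial_i\beta$ does not depend on $y_i$, it is nonnegative on the whole face, for every $i$. This contradicts $\beta(\mathbf 0)>\beta(\mathbf 1)$. The second case similarly contradicts $\alpha(\mathbf 0)<\alpha(\mathbf 1)$.

Return now to the full set of variables. Move the fixed coordinates inward and adjust $y_i$ as before. This shows that the set

$$Z=\{(y,z)\text{ in the open cube}:\ q(y)=0,\ \ \partial_if(0,y,z)\,\partial_if(1,y,z)<0\}$$

is nonempty. On $Z$ we have $r\,\partial_iq\ne0$, so $Z$ is a smooth, relatively open piece of $\{q=0\}$.

**Step 2: divisibility.** Any polynomial $P$ that vanishes on a nonempty relatively open subset of $Z$ is divisible by $q$. To see this, divide in the variable $y_i$ to get $(\partial_iq)^dP=qP_1+P_2$, with $P_2$ free of $y_i$. Then $P_2$ vanishes on an open set, so it is zero. Finally, $q$ is irreducible and does not divide $\partial_iq$.

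For $j\in Y$, the polynomial $\partial_jq$ is nonzero and free of $y_j$, so $q$ does not divide it. Hence $\prod_{j\in Y}\partial_jq$ is nonzero near some $(y^*,z^*)\in Z$.

Take $(y,z)\in Z$ near this point. The affine function $x\mapsto\partial_if(x,y,z)$ changes sign at some $x_0\in(0,1)$. Every $\partial_jf$ with $j\in Y$ must also vanish at $(x_0,y,z)$. Otherwise, moving $x$ slightly to the appropriate side of $x_0$ gives a conflict, because $r\,\partial_iq$ and $r\,\partial_jq$ are nonzero and independent of $x$. Therefore

$$\nabla_yf(x,y,z)=(x-x_0)\,r(z)\,\nabla q(y)\qquad\text{for all }x.$$

So $f(x,\cdot,z)$ is constant along $\{q=0\}$ near $y^*$, for all $x$ and all $z$ near $z^*$. Applying the divisibility fact to each coefficient of $x$ shows that $q$ divides $f(x,y,z)-f(x,y^*,z)$. By multilinearity the quotient is free of $y$, so

$$f=q(y)\,T(x,z)+R(x,z).$$

Here $T\ne0$, since $f$ depends on $y$. Fixing a Boolean $(x,z)$ with $T(x,z)\ne0$ expresses $q$ as an affine function of the count of one Boolean function of $y$. Thus $Y$ is a module. ∎

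*Proof of Lemma 10.* We use induction on $n$, and may assume that $\phi$ depends on all its variables. If $\phi$ is unate, we are done.

Suppose there is a module $Y$ with $2\le|Y|<n$, so that $\phi=\psi(\chi(Y),\dots)$. Up to negations, $\psi$ and $\chi$ are restrictions of $\phi$ with fewer variables. Both are trees by induction, and so is $\phi$.

In the remaining case, $\phi$ is not unate and has no such module. By the claim, every sign-changing irreducible factor of a partial derivative has a single variable. After scaling, its Boolean values are $\pm1$, so it is a multiple of some $2p_j-1$.

Since $\phi$ is not unate, some partial derivative changes sign. Hence $\partial_xf=(2y-1)r(z)$ for two variables $x,y$. At a Boolean $z_0$ with $r(z_0)\ne0$, the restriction of $\phi$ is $x\oplus y$ or its negation, so $\partial_yf=\pm(2x-1)$ there. The irreducible factor of $\partial_yf$ that contains $x$ therefore changes sign, and is a multiple of $2x-1$.

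Expand $f$ in the basis $1,\ 2x-1,\ 2y-1,\ (2x-1)(2y-1)$. The two divisibilities remove the middle terms, leaving

$$f=A(z)(2x-1)(2y-1)+D(z).$$

So $\{x,y\}$ is a module, which forces $n=2$. Then $\phi$ is XOR or its negation. ∎

## Appendix D. Necessity of the Margin

We prove Proposition 7. Let $K=[0,1]^n$.

**Step 1: exact circuits for nondecreasing polynomials yield members of $\mathcal M$.** Call a gate or its negative, computing $g$, *ordered* if its interval is $[g(l),g(u)]$ for all boxes in $K$. We show by induction that an ordered $g$ belongs to $\mathcal M$. Leaves and constant polynomials are immediate.

For a sum or difference, soundness forces both signed summands to be ordered. If a product has a factor that computes a constant $c\ne0$, soundness likewise forces $\operatorname{sgn}(c)$ times the other factor to be ordered.

It remains to treat $g=g_1g_2$ with both factors nonconstant. For all $\xi_1,\xi_2$ in the operand intervals,

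$$g_1(l)g_2(l)\le\xi_1\xi_2\le g_1(u)g_2(u).\tag{8}$$

Suppose $g_1$ takes both signs on $K$. Choose $u$ with $g_1(u)\ne0$, so close to the top corner that $g_1(l)g_1(u)<0$ for an open set of points $l\le u$. Use $(g_1(u),g_2(l))$ in the right inequality of (8), and $(g_1(l),g_2(u))$ in the left. Together they give $g_2(l)=g_2(u)$ on this open set, a contradiction. By symmetry, there are signs $\epsilon_1,\epsilon_2$ with $\epsilon_ag_a\ge0$ on $K$.

Taking $\xi_2=g_2(l)$ and $\xi_2=g_2(u)$ in (8) now gives

$$\epsilon_2g_1(l)\le\epsilon_2\xi_1\le\epsilon_2g_1(u).$$

This holds when $g_2(l)g_2(u)\ne0$, and hence for all boxes by continuity. So $\epsilon_2g_1$ is ordered, and similarly $\epsilon_1g_2$. Both lie in $\mathcal M$ by induction and have sign $\epsilon_1\epsilon_2$. By (3), $g\in\mathcal M$.

**Step 2: the formula of Proposition 7.** Suppose $W_\phi$ has the form (1). It is 1 at $a=(0,1,1,0)$ and 0 at $b=(1,0,0,1)$. So some $F$ with $\lambda_F>0$ is true at $a$ and false at $b$.

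As in Karchmer and Wigderson (1990), walk down $F$ through subformulas that are true at $a$ and false at $b$. Each sibling passed at an AND gate is true at $a$, and each sibling passed at an OR gate is false at $b$. The walk ends at $v_2$ or $v_3$. By symmetry, assume it ends at $v_3$.

At $p=(1,\frac12,\frac12,0)$, the AND siblings have positive fuzzy value and the OR siblings have fuzzy value below 1. The path therefore contributes positively to $\partial_3\widetilde F(p)$. All other contributions to $\partial_3W_\phi(p)$ are nonnegative, so $\partial_3W_\phi(p)>0$. But $W_\phi(1,p_2,p_3,0)=p_2$, a contradiction. ∎

## Appendix E. Construction for Near-Exact Compilation

We construct the polynomial $G$ used in Theorem 8. Following Yang and Ozay (2019), define on $\mathbb R^{2n}$

$$H(x,y)=\operatorname{opt}_1\cdots\operatorname{opt}_nf.$$

Here $\operatorname{opt}_i$ maximizes over $p_i\in[y_i,x_i]$ if $x_i\ge y_i$, and minimizes over $p_i\in[x_i,y_i]$ otherwise. The function $H$ is locally Lipschitz, nondecreasing in $x$ and nonincreasing in $y$. Also $H(l,u)=\min_Bf$ and $H(u,l)=\max_Bf$.

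From now on use the coordinates $m=(x+y)/2$ and $r=(x-y)/2$. All estimates are on a fixed large box, with constants independent of the parameter $\eta\in(0,1)$ below. Replacing $f$ by its linearization at $m$ inside the optimizations gives

$$H(m,r)=f(m)+\sum_i|\partial_if(m)|\,r_i+R(m,r),\qquad R=O(|r|^2).$$

Convolve in every coordinate with a smooth, even probability kernel, scaled to have support $[-\eta,\eta]$. Denote the result by a subscript $\eta$. Then $H_\eta$ has the same monotonicity as $H$, and

$$H_\eta=f_\eta(m)+\sum_i|\partial_if|_\eta(m)\,r_i+R_\eta,\qquad R_\eta=O\big((|r|+\eta)^2\big).$$

Differentiating the kernel gives $\nabla R_\eta=O(\eta)$ for $|r|\le\eta$. In particular, $H_\eta(m,0)-f(m)$ has gradient $O(\eta)$.

Choose a polynomial $P$ within $\eta$ of $H_\eta$ in the $C^1$ norm, and set

$$G(m,r)=P(m,r)-P(m,0)+f(m)+c\,\eta\sum_ir_i.$$

Then $G(m,0)=f(m)$. The function $G-H_\eta-c\eta\sum r_i$ does not depend on $c$ and has gradient $O(\eta)$. A large enough constant $c$ therefore makes $\partial_{x_i}G>0>\partial_{y_i}G$.

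It remains to bound

$$G-H=\big[H_\eta(m,r)-H_\eta(m,0)\big]-\big[H(m,r)-H(m,0)\big]+O(\eta|r|).$$

Since $|\partial_if|$ is Lipschitz, this also equals

$$R_\eta(m,r)-R_\eta(m,0)-R(m,r)+O(\eta|r|).$$

There are three ranges of $|r|$.

- If $|r|\le\eta$, the second form is $O(\eta|r|)$, by the bound on $\nabla R_\eta$.
- If $\eta\le|r|\le\sqrt\eta$, the second form is $O(|r|^2)$.
- If $|r|\ge\sqrt\eta$, the first form is $O(\eta)$, because $H$ is Lipschitz.

In every case $|G-H|=O(\sqrt\eta\,|r|)$. For small $\eta$ this is at most $\varepsilon\|x-y\|_\infty$, as required. ∎
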